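# One Label per Bit: An Entropy Law for Cold-Start Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

**Cold-Start Active Learning** (CSAL) spends its whole annotation budget before seeing a label. Zhu et al. (2026) showed that, for deterministic selectors and Lipschitz tasks, the minimax risk is governed by the quantization error of the feature distribution. Once the selector may randomize, quantization can overstate the required budget by a factor exponential in the dimension. We determine the correct quantity for every distribution on every compact metric space. First, we prove that the cold-start label complexity equals the **local metric entropy** of the Lipschitz class, up to universal constants in budget and accuracy. There is no logarithmic loss and no assumption on dimension, density or clustering. Second, we prove that the same quantity governs warm-start learning when the task may deviate from the Lipschitz class. In that setting, label feedback is worth only a constant factor. Third, we express the answer as a covering number in a one-parameter unbalanced transport norm. We also give a polynomial-time selector for pools of $n$ points whose risk with $4b$ labels is within $O(\log n)$ of the best possible with $b$.

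## I. Introduction

A cold-start selector sees only the geometry of an unlabeled pool. The basic question about it is therefore geometric: *given the feature distribution $P$, how many labels are needed?*

Zhu et al. (2026) made this question precise, without a task model, by asking for the minimax squared error over all Lipschitz tasks. Their answer is the $b$-point quantization cost $m_P(b)$, which they use to set the temperature of an optimal transport selector. Their lower bound uses the task $d(\cdot,S)$, which is built from the selected set $S$. It therefore applies to deterministic selectors, or to a task chosen after the selection.

In practice the task is fixed before the selector draws its seed, and this changes the answer. Let $P$ be uniform on the sphere $\mathbb S^{D-1}$. Then $m_P(b)\ge 1/2$ for all $b\le e^{D/8}$. Yet the Poincaré inequality shows that copying one random label to every point has risk at most $2/(D-1)$ on every 1-Lipschitz task.

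Two other natural answers also fail. Passive sampling can be arbitrarily wasteful, as one rare and distant point shows. Linear approximation can be exponentially wasteful. On $[0,1]^D$ with the uniform measure and the $\ell_\infty$ metric, a subspace that approximates all coordinate functions needs dimension $\Omega(D)$. However, every 1-Lipschitz function there is close to a function of boundedly many coordinates (Austin 2016), so $O(\log D)$ bits describe it to any fixed accuracy, up to an additive constant.

We show that counting bits gives the right answer on every space. The contributions are as follows.

1. We characterize the randomized cold-start label complexity of every distribution, up to universal constants (Theorem 1). This is the main result.
2. We show that one round of queries matches every sequential procedure in the agnostic setting, up to constants (Theorem 2).
3. We give a transport formula for the label complexity (Theorem 4) and a near-optimal polynomial-time selector (Theorem 5).

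## II. Related Work

**Cold-Start Active Learning.** Selection rules have been built on covering radius (Sener and Savarese 2018), typicality (Hacohen et al. 2022), probability coverage (Yehuda et al. 2022) and entropic transport (Zhu et al. 2026; Hajal et al. 2026). The closest result to ours is Theorem 2 of Zhu et al. We keep its task class and loss, and optimize over randomized selectors.

**Sampling Recovery.** With $O(k)$ random function values, weighted least squares competes with the best approximation from any given $k$-dimensional space (Chen and Price 2019; Dolbeault and Chkifa 2023). This bounds the error by Kolmogorov widths, which are not sharp on the cube above. Ullrich (2025) bounds sampling numbers of convex classes by entropy numbers in the uniform norm, with a necessary loss that is linear in the budget. Krieg, Novak and Ullrich (2024) bound the gain from adaptivity and randomization for general convex classes by polynomial factors. Krieg and Ullrich (2026) survey the area.

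**Entropy and Learning.** Entropy is a classical measure of the difficulty of passive learning (Le Cam 1973; Benedek and Itai 1991; Yang and Barron 1999). There the sample size is typically the entropy multiplied by a power of $1/\varepsilon$. Bizeul and Klartag (2025) estimate the entropy of Lipschitz functions under log-concave measures and derive rates for noisy passive regression. We know of no earlier constant-factor characterization of randomized Lipschitz recovery that holds for all distributions.

**Borrowed Techniques.** Our sampling step resembles $k$-means++ seeding (Arthur and Vassilvitskii 2007). Our folding map is a variable-scale version of random Fourier embeddings (Mendel and Naor 2004; Rahimi and Recht 2007). Strengthening a bound in probability through random sums goes back to Stein (1961) and Nikishin (1970). The lower bound in Theorem 1 combines the superposition trick of Do Ba et al. (2010) with an entropy estimate for self-similar measures, in the spirit of Feng and Hu (2009). The semidefinite program in Section V is related to the duality between fastest mixing and maximum variance unfolding (Sun et al. 2006).

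## III. Preliminaries

**Roadmap.** We define the learning problems and then the quantity that governs them.

**Problem setup.** Let $(X,d)$ be a compact metric space with a Borel probability measure $P$, both known to the learner. A finite pool with its empirical measure is one example. Write $\|\cdot\|$ for the norm of $L_2(P)$ and $\mathcal L$ for the set of real 1-Lipschitz functions on $X$. A *target* is a bounded Borel function $y$.

A *cold-start procedure* with budget $b$ uses a random seed to choose $S\subseteq X$ with $|S|\le b$. It then observes $y|_S$ and returns $\hat y\in L_2(P)$. A *warm-start procedure* may choose each of its $b$ queries using all earlier answers. All maps are measurable, and the target is fixed before the seed is drawn.

Let $N(\varepsilon)$ be the least cold-start budget that guarantees $\mathbb E\|\hat y-y\|^2\le\varepsilon^2$ for every $y\in\mathcal L$. For $K\ge1$, let $N_K^{\rm cold}(\varepsilon)$ and $N_K^{\rm warm}(\varepsilon)$ be the least budgets that give the *agnostic guarantee*

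$$
\mathbb E\|\hat y-y\|^2\le K\,\operatorname{dist}(y,\mathcal L)^2+\varepsilon^2\qquad\text{for every target }y. \tag{1}
$$

These budgets are at least one, because $\mathcal L$ contains all constants. Other Lipschitz constants are handled by rescaling the labels, and Hölder classes by replacing $d$ with $d^\gamma$.

**Local entropy.** A set is $\varepsilon$-separated if its pairwise $L_2(P)$ distances are at least $\varepsilon$. Define

$$
H(\varepsilon):=\log\max\bigl\{|T|:\ T\subseteq\mathcal L\text{ is }\varepsilon\text{-separated and }\|g\|\le2\varepsilon\text{ for all }g\in T\bigr\}.
$$

Logarithms are natural. The letter $C$ denotes a universal constant whose value may change between occurrences.

## IV. The Resolution of Cold-Start Selection

**Roadmap.** We state the characterization, explain its proof, and then compare cold start with warm start. Complete proofs are in Appendix B.

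> **Theorem 1 (Entropy law).** There are universal constants $C$ and $K_0$ such that, for every $(X,d,P)$ and every $\varepsilon>0$,
> $$\tfrac14H(8\varepsilon)\ \le\ N(\varepsilon)\ \le\ N^{\rm cold}_{K_0}(\varepsilon)\ \le\ C\,H(\varepsilon/C).$$

In terms of risk, put $\rho_P(b):=\inf\{\varepsilon^2:H(\varepsilon)\le b\}$. The randomized cold-start minimax risk $\mathcal R_b(P)$ over $\mathcal L$ then satisfies

$$
\tfrac1{64}\,\rho_P(4b)\le \mathcal R_b(P)\le C\rho_P(b/C).
$$

So $\rho_P$ takes the place of $m_P$ as the resolution available to a randomized selector.

The upper bound is the main difficulty. By minimax duality we may fix a prior on tasks, but two obstacles remain.

The first is that a task may be far larger than $\varepsilon$, while $H(\varepsilon)$ counts only small functions. Reducing the error one scale at a time would pay the entropy again at each scale. We instead *fold* the task into a small Lipschitz function that is still hard to predict wherever the task is. An online learning bound then shows that $O(H)$ labels determine the task at each point with probability $9/10$, up to a tolerance of norm $O(\varepsilon)$.

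The second is that the remaining probability may carry almost all of the squared error. We combine independent copies of the task through maxima and signed sums. The result is again Lipschitz, and rare errors on one copy become typical errors on the combination. Applying the first argument to it gains $2/5$ of a moment. Five applications reach the second moment, and all five query sets are fixed before any label is seen.

> **Theorem 2 (Cold start matches warm start).** For every $(X,d,P)$, every $\varepsilon>0$ and every $K\ge1$,
> $$N^{\rm cold}_{K_0}(C\varepsilon)\ \le\ C\log(2K)\,N_K^{\rm warm}(\varepsilon).$$

Since $N_K^{\rm warm}\le N_K^{\rm cold}$, the four quantities $H$, $N$, $N_{K_0}^{\rm cold}$ and $N_{K_0}^{\rm warm}$ agree up to universal constants in value and argument.

The agnostic guarantee also applies to classification under the purity condition of Yehuda et al. (2022), with no requirement that the queries cover the pool.

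> **Corollary 3 (Any number of classes).** Partition $X$ into finitely many Borel classes. Let $\eta_\delta$ be the mass of the points at distance less than $\delta$ from another class. Given $\delta>0$, one round of $C\,H(\varepsilon)$ queries yields a classifier with expected error at most $C(\eta_\delta+\varepsilon^2/\delta^2)$. The selection does not depend on $\delta$ or on the number of classes.

## V. Transport Form and Efficient Selection

**Roadmap.** We rewrite the entropy in transport terms and then give a tractable relaxation. In this section $X$ has $n\ge2$ points, all of positive mass.

**Transport form.** Regard $g\in L_2(P)$ as a signed reweighting of the pool, and let $W_1$ be the optimal transport cost for $d$. Define

$$
\|g\|_{\mathrm{OT},\varepsilon}:=\inf_{\int g_0\,dP=0}\Bigl\{\varepsilon^{-1}W_1(g_0^+P,\ g_0^-P)+\|g-g_0\|\Bigr\}.
$$

This is the cheapest way to cancel $g$ by moving some mass and discarding the rest.

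> **Theorem 4 (Transport formula).** There is a universal $t_0>0$ with the following property. Let $\mathcal T(\varepsilon)$ be the logarithm of the least number of $\|\cdot\|_{\mathrm{OT},\varepsilon}$-balls of radius $t_0$ that cover the unit ball of $L_2(P)$. Then
> $$C^{-1}H(\varepsilon/2)\le\mathcal T(\varepsilon)\le C\,H(\varepsilon/C).$$

The label complexity is thus the logarithm of the number of reweightings that transport at scale $\varepsilon$ can tell apart.

**Efficient selection.** For weights $\pi\ge0$ on unordered pairs, define the self-adjoint operator $L_\pi$ on $L_2(P)$ by $\langle f,L_\pi f\rangle=\sum_{\{x,x'\}}\pi_{xx'}(f(x)-f(x'))^2$. The following semidefinite program minimizes a quadratic transport cost, with a spectral constraint in place of marginal constraints:

$$
\Lambda(b):=\min\Bigl\{\sum_{\{x,x'\}}\pi_{xx'}\,d(x,x')^2:\ \pi\ge0,\ Z\succeq0,\ L_\pi+Z\succeq I,\ \operatorname{tr}Z\le b\Bigr\}. \tag{2}
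$$

**Algorithm 1.**

1. Solve (2).
2. Let $V$ be the span of the eigenvectors of $L_\pi$ with eigenvalue below $1/2$.
3. Draw $2\dim V$ points with the polynomial-time sampler of Dolbeault and Chkifa (2023).
4. Query these points and return the weighted least-squares fit in $V$.

> **Theorem 5 (Near-optimal efficient selection).** For every integer $b\ge1$, Algorithm 1 uses at most $4b$ labels. For all functions $y$ and $f$,
> $$\mathbb E\|\hat y-y\|^2\le26\,\|y-f\|^2+52\operatorname{Lip}(f)^2\Lambda(b).$$
> Every warm-start procedure with $b$ exact labels has worst-case risk at least $\Lambda(b)/(96\log(24n^2))$ on $\mathcal L$.

The upper bound holds for any feasible solution of (2), with its cost in place of $\Lambda(b)$. An approximate solver therefore suffices.

## VI. Discussion

The selector in Theorem 1 comes from a minimax argument. We do not know how to compute it efficiently, and its constants are large. Algorithm 1 is efficient, but its guarantee loses a factor $\log n$ in risk. Theorem 2 relies on the agnostic requirement (1). It makes no constant-factor claim about warm-start procedures that need only handle exactly Lipschitz labels. For a finite pool, all errors are measured on that pool.

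## VII. Conclusion

On every feature distribution, the number of labels needed for randomized cold-start learning of Lipschitz tasks is the local entropy of those tasks, up to universal constants. The same budget tolerates misspecification, and in that setting sequential querying improves on it by at most constant factors.

## Appendix A. Notation and Logical Dependencies

For a random variable $U\ge0$ and $0<p<1$, let
$$Q_p(U):=\min\{r\ge0:\Pr(U>r)\le p\}.$$
Then $\Pr(U\ge Q_p(U))\ge p$. If $U(x)$ is almost surely $L$-Lipschitz in $x$, so is $Q_p(U(x))$.

For $a\ge2$, define the *envelope entropy*

$$
\mathcal E_a(\varepsilon):=\log\max\Bigl\{|T|:\ T\subseteq\mathcal L\text{ is }\varepsilon\text{-separated and }\bigl\|\max_{g\in T}|g|\bigr\|\le a\varepsilon\Bigr\}.
$$

We fix $A:=3000$. We twice use the elementary bound

$$
1-\frac{\sin r}{r}\ge\frac17\min(1,r^2). \tag{3}
$$

| Result | Conclusion | Uses |
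|---|---|---|
| Lemma B.3 | Pointwise recovery with probability $9/10$ | Lemma B.2 |
| Lemma B.5 | Gain of $2/5$ of a moment | Lemmas B.3, B.4 |
| Proposition B.6 | Cold-start budget $O(\mathcal E_{3A})$ | Lemma B.5, minimax |
| Theorems 1, 2 | Matching bounds | Lemma B.1, Proposition B.6 |
| Theorems 4, 5 | Transport form, efficient selector | Lemma B.1, cited results |

## Appendix B. Proofs of Theorems and Lemmas

### Entropy estimates

> **Lemma B.1.**
> (i) $H$ and $\mathcal E_a$ are finite, nonincreasing and at least $1$.
> (ii) For integer $k\ge1$, the set $\{g\in\mathcal L:\|g\|\le2^kr\}$ is covered by at most $\exp(kH(r/2))$ balls of radius $r$.
> (iii) $\mathcal E_a(5\varepsilon)\le\lceil\log_2(3a)\rceil\,H(\varepsilon)$.

*Proof.* (i) Finiteness follows from the Arzelà–Ascoli theorem. Monotonicity holds because $t\mathcal L\subseteq\mathcal L$ for $0\le t\le1$. The constant functions $0,\pm\varepsilon$ give the lower bound.

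(ii) Let $g_0\in\mathcal L$ and $r'\ge r$. Let $T$ be a maximal $r'$-separated subset of $\{g\in\mathcal L:\|g-g_0\|\le2r'\}$. Then $(T-g_0)/2$ is admissible in the definition of $H(r'/2)$, so $|T|\le e^{H(r/2)}$. By maximality, the balls of radius $r'$ around $T$ cover that set. Apply this halving step $k$ times.

(iii) Use (ii) with $r=2\varepsilon$. A ball of radius $2\varepsilon$ contains at most one point of a $5\varepsilon$-separated set. ∎

### Recovery in probability

> **Lemma B.2 (Folding).** There is a random map $\Phi:\mathbb R\times[0,\infty)\to\mathbb R$ that always satisfies
> $$|\Phi(a,t)|\le t,\qquad|\Phi(a,t)-\Phi(a',t')|\le|a-a'|+3|t-t'|,$$
> and such that, for all $a,a',t$,
> $$\mathbb E\bigl(\Phi(a,t)-\Phi(a',t)\bigr)^2\ge\tfrac1{112}\min\bigl(t^2,(a-a')^2\bigr).$$

*Proof.* For $k\in\mathbb Z$, let $\chi_k$ be the piecewise linear tent supported on $[2^{k-1},2^{k+1}]$ with peak $\chi_k(2^k)=2^k$. For $t>0$ we have $\sum_k\chi_k(t)=t$ and $\sum_k2^{-k}\chi_k(t)=1$. On each dyadic interval two tents are active, with slopes $-1$ and $2$.

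Take $\xi$ uniform on $[0,1]$ and $\theta_k$ uniform on $[0,2\pi]$, all independent. Put
$$\Phi(a,t):=\sum_k\chi_k(t)\cos(2^{-k}\xi a+\theta_k).$$
The two deterministic bounds follow from the facts just listed. Averaging over the phases gives
$$\mathbb E\bigl(\Phi(a,t)-\Phi(a',t)\bigr)^2=\sum_k\chi_k(t)^2\ \mathbb E\bigl[1-\cos(2^{-k}\xi(a-a'))\bigr].$$
For $t>0$, some $k$ has $\chi_k(t)\ge t/2$, and this $k$ satisfies $2^k\le2t$. By (3), its term is at least $\frac{t^2}{28}\min\bigl(1,\frac{(a-a')^2}{4t^2}\bigr)$. ∎

In Lemmas B.3 and B.5, $X$ is finite and every point has positive mass.

> **Lemma B.3.** Let $(F,Y)$ be a random pair of functions with $F\in\mathcal L$ and $\mathbb E\|Y-F\|^2\le\varepsilon^2$. For each $S\subseteq X$, let $(F^S,Y^S)$ have the same law as $(F,Y)$ and be coupled to it so that $Y^S=Y$ on $S$. Put
> $$w_S(x):=Q_{1/10}\bigl(|F(x)-F^S(x)|\bigr).$$
> Then some $S$ with $|S|\le10^6\,\mathcal E_A(\varepsilon)$ satisfies $\|w_S\|\le A\varepsilon$.

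*Proof.* Put $\mathcal E=\mathcal E_A(\varepsilon)$, $m=\lceil10^6\mathcal E\rceil$ and $\eta=A\varepsilon$. Suppose that $\|w_S\|>\eta$ whenever $|S|<m$.

**Step 1: sample where the uncertainty is large.** For $|S|<m$ let $u_S:=\eta\,w_S/\|w_S\|$. This function is 2-Lipschitz, has norm $\eta$, and is at most $w_S$.

Start from $S_0=\varnothing$. For $t=1,\dots,m$, draw $x_t$ with density $u_{S_{t-1}}^2/\eta^2$ relative to $P$, and set $S_t=S_{t-1}\cup\{x_t\}$. These draws are independent of $(F,Y)$. Define the deterministic function
$$u(x):=\Bigl(\frac1m\sum_{t=1}^m\mathbb E\,u_{S_{t-1}}(x)^2\Bigr)^{1/2}.$$
It has norm $\eta$ and is 2-Lipschitz by Minkowski's inequality. The average of the laws of $x_1,\dots,x_m$ has density $u^2/\eta^2$. Hence $u(x_t)>0$ almost surely, and for every $\varphi\ge0$,

$$
\sum_t\mathbb E\,\frac{\varphi(x_t)}{u(x_t)^2}\le\frac m{\eta^2}\int\varphi\,dP. \tag{4}
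$$

Moreover, for each $t$,

$$
\Pr\bigl(u_{S_{t-1}}(x_t)<u(x_t)/2\bigr)\le\frac1{\eta^2}\int\frac{u^2}4\,dP=\frac14. \tag{5}
$$

**Step 2: the folded task can be forecast.** Take $\Phi$ from Lemma B.2, independent of everything else. Put
$$W(x):=\Phi(F(x),u(x)),\qquad V(x):=\Phi(Y(x),u(x)).$$
Then $W$ is 7-Lipschitz, $|W|\le u$, $|V|\le u$, and $|V-W|\le|Y-F|$.

Take a maximal $\varepsilon$-separated subset of $\{g\in\mathcal L:|g|\le u/7\}$ and multiply it by $7$. This gives a deterministic set $\mathcal N$ of functions bounded by $u$, with $\log|\mathcal N|\le\mathcal E$. Its element $g$ nearest to $W$ satisfies $\|g-W\|\le7\varepsilon$. Hence $\mathbb E\|g-V\|^2\le64\varepsilon^2$.

We use the following standard regret bound (Cesa-Bianchi and Lugosi 2006, Section 3.3). For outcomes and expert advice in $[-1,1]$, the exponentially weighted average forecaster with rate $1/8$ has cumulative squared loss at most that of any expert plus $8\log(\text{number of experts})$.

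Apply it to the outcomes $V(x_t)/u(x_t)$, where expert $g'\in\mathcal N$ advises $g'(x_t)/u(x_t)$. The forecast $p_t$ is a function of $\Phi$, the points $x_1,\dots,x_t$, and $Y|_{S_{t-1}}$. Since $(g,V,W)$ is independent of the sampled points, (4) gives
$$\sum_t\mathbb E\Bigl(p_t-\frac{V(x_t)}{u(x_t)}\Bigr)^2\le\frac{64m}{A^2}+8\mathcal E.$$
Applying (4) also to $(V-W)^2$, we obtain

$$
\sum_t\mathbb E\Bigl(p_t-\frac{W(x_t)}{u(x_t)}\Bigr)^2\le\frac{130m}{A^2}+16\,\mathcal E. \tag{6}
$$

**Step 3: the coupling prevents good forecasts.** Condition on $x_1,\dots,x_t$, and write $S=S_{t-1}$ and $x=x_t$. Suppose that $u_S(x)\ge u(x)/2$. Let $W^S=\Phi(F^S,u)$.

The pairs $(F,Y)$ and $(F^S,Y^S)$ have the same law and produce the same forecast. Averaging their two losses and using Lemma B.2,

$$
\mathbb E\Bigl(p_t-\frac{W(x)}{u(x)}\Bigr)^2\ge\frac{\mathbb E(W(x)-W^S(x))^2}{4u(x)^2}\ge\frac1{448}\,\mathbb E\min\Bigl(1,\frac{(F(x)-F^S(x))^2}{u(x)^2}\Bigr).
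$$

With probability at least $1/10$ we have $|F(x)-F^S(x)|\ge w_S(x)\ge u(x)/2$. So the right side is at least $1/17920$. By (5), the left side of (6) is at least $m/24000$.

Since $130/A^2\le1/48000$, inequality (6) now gives $m\le768000\,\mathcal E$. This contradicts the choice of $m$. ∎

### From probability to moments

> **Lemma B.4.** Let $\Delta=\sum_i\Delta_i$ be an almost surely convergent sum of independent symmetric random variables. If $v>0$ and $\Pr(|\Delta|>v)\le1/10$, then $\sum_i\mathbb E\min(1,\Delta_i^2/v^2)\le8$.

*Proof.* Let $\phi_i(t)=\mathbb E\cos(t\Delta_i)$. For $0\le t\le1/v$,
$$\prod_i\phi_i(t)=\mathbb E\cos(t\Delta)\ge0.9\cos1-0.1>1/3.$$
No $\phi_i$ vanishes on this interval, so each is positive there by continuity. Hence $\sum_i(1-\phi_i(t))\le\log3$. Average over $t\in[0,1/v]$, apply (3), and note that $7\log3<8$. ∎

For a random function $h$ and $\alpha>0$, let $[h]_\alpha$ be the $L_2(P)$ norm of $x\mapsto(\mathbb E|h(x)|^\alpha)^{1/\alpha}$. Thus $[h]_2^2=\mathbb E\|h\|^2$. By convention, $[h]_0=0$.

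> **Lemma B.5 (Moment gain).** Let $\alpha\in\{0,\frac25,\frac45,\frac65,\frac85\}$. Let $(h,z)$ be a random pair of functions taking finitely many values, with $h\in16\mathcal L$ and $\mathbb E\|z-h\|^2\le\varepsilon^2$. There is a deterministic set $S$ with $|S|\le10^6\,\mathcal E_A(\varepsilon)$ such that, if $(h',z')$ is a conditionally independent copy of $(h,z)$ given $z|_S$, then
> $$[h-h']_{\alpha+2/5}\le C\bigl([h]_\alpha+\varepsilon\bigr).$$

*Proof.* For $j\ge0$ put $k_j=256^j$ and $\tau_j=64^j$. Note that $16^jk_j=\tau_j^2$.

**Step 1: cut the values into layers.** Let $q_0=0$, and for $j\ge1$ let
$$q_j(x):=2^j\,Q_{1/(4k_j)}(|h(x)|).$$
Then $q_j$ is $(16\cdot2^j)$-Lipschitz and $q_{j+1}\ge2q_j$. For large $j$, $|h|\le q_j$ almost surely. For $j\ge0$ and $s\in\{-1,1\}$, define
$$\ell_{j,s}(a;x):=\min\{(sa)_+,\,q_{j+1}(x)\}-\min\{(sa)_+,\,q_j(x)\}\ \ge0.$$
We write $\ell_{j,s}(h)$ for the function $x\mapsto\ell_{j,s}(h(x);x)$. It is $(48\cdot2^j)$-Lipschitz. For $j\ge1$, it is nonzero at a given point with probability at most $1/(4k_j)$.

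The quantity $|\ell_{j,s}(a;x)-\ell_{j,s}(a';x)|$ is the length of the part of the segment between $a$ and $a'$ that lies in the layer $s\cdot[q_j(x),q_{j+1}(x)]$. Therefore

$$
\sum_{j,s}\bigl(\ell_{j,s}(a;x)-\ell_{j,s}(a';x)\bigr)^2\le(a-a')^2. \tag{7}
$$

If $|a|,|a'|\le q_J(x)$ for some $J$, we also have

$$
|a-a'|\le6\max_{j,s}|\ell_{j,s}(a;x)-\ell_{j,s}(a';x)|. \tag{8}
$$

To see this, consider the part of the segment on one side of zero. Let $j$ be the highest layer that it meets in positive length. If it extends below layer $j-1$, it contains that whole layer, whose length is at least the total length of all lower layers. So each side has length at most three times the maximum in (8).

**Step 2: combine independent copies.** Index *blocks* by $\beta=(j,s,\nu,l)$, where $j\ge0$, $s=\pm1$, $\nu\ge1$ and $1\le l\le16^j$. Give block $\beta$ a uniform random sign $\sigma_\beta$ and $k_j$ copies $(h_{\beta i},z_{\beta i})$ of $(h,z)$. All signs and copies are independent. Define

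$$
F:=\sum_\beta\frac{\sigma_\beta}{\tau_j\nu^2}\max_{i\le k_j}\ell_{j,s}(h_{\beta i}),\qquad
Y:=\sum_\beta\frac{\sigma_\beta}{\tau_j\nu^2}\max_{i\le k_j}\ell_{j,s}(z_{\beta i}).
$$

The maxima are uniformly bounded and the coefficients are summable, so both series converge absolutely. Taking maxima preserves Lipschitz constants, and so
$$\operatorname{Lip}(F)\le\sum_{j\ge0}2\cdot\frac{16^j}{64^j}\cdot\frac{\pi^2}6\cdot48\cdot2^j=32\pi^2\le320.$$

The signs make the blocks orthogonal. The squared difference of two maxima is at most the sum of the squared differences of their entries. Together with (7), this gives, at every point,

$$
\mathbb E(Y-F)^2\le\sum_{j,s}\sum_\nu\frac{16^jk_j}{\tau_j^2\nu^4}\,\mathbb E\bigl(\ell_{j,s}(z)-\ell_{j,s}(h)\bigr)^2\le2\,\mathbb E(z-h)^2.
$$

For a set $S$, extend each $(h_{\beta i},z_{\beta i})$ independently to a copy of the quadruple $(h,z,h',z')$ in the statement. Build $(F^S,Y^S)$ from the primed copies, using the same signs. This pair has the law of $(F,Y)$, and $Y^S=Y$ on $S$.

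Apply Lemma B.3 to $(F,Y)/320$. We obtain a set $S$ of the required size and a function $w$ with $\|w\|\le320A\varepsilon$ such that

$$
\Pr\bigl(|F(x)-F^S(x)|>w(x)\bigr)\le1/10\qquad\text{for every }x. \tag{9}
$$

**Step 3: return to a single copy.** Fix $x$ and omit it from the notation. Put
$$v:=w+\varepsilon+(\mathbb E|h|^\alpha)^{1/\alpha},\qquad\delta_{j,s}:=\ell_{j,s}(h)-\ell_{j,s}(h'),$$
where the last term of $v$ is omitted if $\alpha=0$.

Let $M$ and $M'$ be the unprimed and primed maxima of a block of type $(j,s)$. Call an index $i$ *active* if either of its two layer values is nonzero. Given $i$, all other indices are inactive with probability at least $1/2$, independently of copy $i$. This follows from a union bound when $j\ge1$, and there are no other indices when $j=0$.

If $i$ is the only active index, then $M-M'$ is the $i$-th copy of $\delta_{j,s}$. These events are disjoint for different $i$. Hence, for every $r>0$,
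$$\mathbb E\min\bigl(1,(M-M')^2/r^2\bigr)\ge\tfrac12k_j\,\mathbb E\min\bigl(1,\delta_{j,s}^2/r^2\bigr).$$

The difference $F-F^S$ is a sum of independent symmetric terms, one for each block. So (9) and Lemma B.4 give
$$\sum_{j,s}\tau_j^2\sum_{\nu\ge1}\mathbb E\min\Bigl(1,\frac{\delta_{j,s}^2}{\tau_j^2\nu^4v^2}\Bigr)\le16.$$
For $r\ge0$ we have $\sum_\nu\min(1,r^2\nu^{-4})\ge\frac12\min(r^2,\sqrt r)$. Indeed, use the first term if $r\le1$, and the first $\lfloor\sqrt r\rfloor$ terms otherwise. It follows that

$$
\sum_{j,s}\mathbb E\,\psi_j(|\delta_{j,s}|/v)\le32,\qquad\text{where }\psi_j(t):=\min\bigl(t^2,\ 2^{9j}\sqrt t\,\bigr). \tag{10}
$$

**Step 4: read off the moment.** Let $t=|\delta_{j,s}|/v$. We claim that $t^{\alpha+2/5}\le C\psi_j(t)$ whenever $t\ge1$.

The comparison with $t^2$ holds because $\alpha+2/5\le2$. If $\alpha=0$, the comparison with $\sqrt t$ is also immediate. If $\alpha>0$, Markov's inequality gives
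$$|\delta_{j,s}|\le q_{j+1}\le2^{j+1}(4k_{j+1})^{1/\alpha}v,\qquad\text{so}\qquad t\le C\,2^{(1+8/\alpha)j}.$$
For $0<\alpha\le8/5$ we have $(\alpha-\frac1{10})(1+\frac8\alpha)=\alpha+7.9-\frac{0.8}\alpha\le9$. Thus $t^{\alpha-1/10}\le C\,2^{9j}$, which proves the claim.

By (8), the claim and (10),
$$\mathbb E\bigl(|h-h'|/v\bigr)^{\alpha+2/5}\le36\Bigl(1+C\sum_{j,s}\mathbb E\,\psi_j(|\delta_{j,s}|/v)\Bigr)\le C.$$
This holds at every $x$. Hence $[h-h']_{\alpha+2/5}\le C\|v\|\le C([h]_\alpha+\varepsilon)$. ∎

### The cold-start procedure

> **Proposition B.6.** There is a universal $K_0\ge1$ such that $N_{K_0}^{\rm cold}(C\varepsilon)\le C\,\mathcal E_{3A}(\varepsilon)$ for every $(X,d,P)$ and every $\varepsilon>0$.

*Proof.* In Steps 1–3, $X$ is finite with positive masses, and the budget is $5\cdot10^6\,\mathcal E_A(\varepsilon)$.

**Step 1: a fixed prior.** Let $y$ be random with values in a finite set $\mathcal Y$. Let $f\in\mathcal L$ be a nearest point to $y$, and put $\varepsilon_1^2=\varepsilon^2+\mathbb E\|y-f\|^2$.

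Start from $(h_0,z_0)=(f,y)$. For $r=0,\dots,4$, apply Lemma B.5 to $(h_r,z_r)$ with $\alpha=2r/5$ and accuracy $\varepsilon_1$. This gives a set $S_r$ and a copy $h_r'$. Put
$$h_{r+1}=h_r-h_r',\qquad z_{r+1}=z_r-h_r'.$$
The hypotheses hold at each stage, because $h_r\in2^r\mathcal L$ and $z_r-h_r=y-f$. After five stages, $\mathbb E\|h_5\|^2\le C\varepsilon_1^2$.

The sets $S_r$ depend only on the prior. Their union fits the budget, since $\mathcal E_A(\varepsilon_1)\le\mathcal E_A(\varepsilon)$. The learner queries this union in one round.

Having drawn $h_0',\dots,h_{r-1}'$, the learner knows $z_r=y-\sum_{i<r}h_i'$ on $S_r$. It can therefore draw $h_r'$ from the conditional law of $h_r$ given $z_r|_{S_r}$. It returns $\hat y=\sum_{r=0}^4h_r'$, for which $y-\hat y=h_5+(y-f)$. Replacing $\hat y$ by a nearest element of $\mathcal Y$ at most doubles the error. Thus

$$
\mathbb E\|\hat y-y\|^2\le C\,\mathbb E\bigl[\operatorname{dist}(y,\mathcal L)^2+\varepsilon^2\bigr]. \tag{11}
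$$

**Step 2: finitely many targets.** Consider the finite game in which the adversary picks $y\in\mathcal Y$. The learner picks a set $S$ within budget and a map from the possible observations to $\mathcal Y$. The learner's loss is $\|\hat y-y\|^2-C(\operatorname{dist}(y,\mathcal L)^2+\varepsilon^2)$, with $C$ as in (11).

By Step 1 and von Neumann's minimax theorem, one mixed strategy has nonpositive expected loss for every $y\in\mathcal Y$. Replace its output by the conditional mean given $S$ and the observation. By Jensen's inequality, we obtain probabilities $p_S$ and functions $g(S,y|_S)$ such that

$$
\sum_Sp_S\,\|g(S,y|_S)-y\|^2\le C\bigl(\operatorname{dist}(y,\mathcal L)^2+\varepsilon^2\bigr)\qquad\text{for all }y\in\mathcal Y. \tag{12}
$$

**Step 3: all targets.** Let $\mathcal Y$ increase through finite sets that exhaust the lattice $(\varepsilon\mathbb Z)^X$. Pass to a subsequence along which every $p_S$ converges. If the limit of $p_S$ is positive, (12) shows that $g(S,a)$ is eventually bounded for each $a\in(\varepsilon\mathbb Z)^S$. A diagonal subsequence makes all these countably many vectors converge.

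Drop the terms whose limiting probability is zero. In the limit, (12) holds for every lattice target. For an arbitrary target, round the observed labels to $\varepsilon\mathbb Z$. This changes the target by at most $\varepsilon$ pointwise, and so only changes $C$.

**Step 4: compact spaces.** Partition $X$ into finitely many Borel cells of diameter at most $\varepsilon/4$, and discard the null cells. Choose a point $x_i$ in each remaining cell $X_i$ and give it mass $P(X_i)$. Call this finite space $X'$, and let $\iota$ send $X_i$ to $x_i$.

Every 1-Lipschitz function $g$ on $X'$ has a 1-Lipschitz extension to $X$, which is within $\varepsilon/4$ of $g\circ\iota$ almost everywhere. A family admissible for $\mathcal E_A^{X'}(\varepsilon)$ therefore extends to an $\varepsilon/2$-separated family whose envelope has norm at most $A\varepsilon+\varepsilon/4$. Hence $\mathcal E_A^{X'}(\varepsilon)\le\mathcal E_{3A}(\varepsilon/2)$.

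Draw $\zeta_i\sim P(\cdot\mid X_i)$, and run the finite procedure on the target $y'(x_i):=y(\zeta_i)$. Compose its output with $\iota$. For every $f\in\mathcal L$,
$$\mathbb E\sum_iP(X_i)\bigl(y'(x_i)-f(x_i)\bigr)^2=\|y-f\circ\iota\|^2\le2\|y-f\|^2+\varepsilon^2.$$
The finite guarantee and the triangle inequality give $\mathbb E\|\hat y-y\|^2\le C(\|y-f\|^2+\varepsilon^2)$. Take the infimum over $f$ and replace $\varepsilon$ by $2\varepsilon$. ∎

### Proof of Theorem 1

**Upper bound.** Combine Proposition B.6 with Lemma B.1(iii) and rescale $\varepsilon$. The middle inequality of the theorem holds by definition.

**Lower bound.** Let $b=N(\varepsilon)$. Take an $8\varepsilon$-separated set $T\subseteq\mathcal L$ with norms at most $16\varepsilon$ and $\log|T|=H(8\varepsilon)$. Let $g_0,g_1,\dots$ be independent and uniform on $T$, and put
$$f:=\tfrac9{10}\sum_{i\ge0}10^{-i}g_i\ \in\mathcal L.$$
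We have $\|f-0.9g_0\|\le1.6\varepsilon$, while $0.9T$ is $7.2\varepsilon$-separated. So an estimate at distance less than $2\varepsilon$ from $f$ identifies $g_0$. By Markov's inequality, the procedure produces such an estimate with probability at least $3/4$.

Fix a seed for which the success probability is at least $3/4$. This fixes the set $S$. With $V=f|_S$, Fano's inequality gives

$$
I(g_0;V)\ge\tfrac34H(8\varepsilon)-\log2. \tag{13}
$$

Now $V=0.9\,g_0|_S+V'/10$, where $V'$ has the law of $V$ and is independent of $g_0$. Let $\gamma$ be an independent standard Gaussian vector in $\mathbb R^S$, and let $\mathsf h$ denote differential entropy. For $\delta>0$,

$$
\begin{aligned}
I(g_0;V+\delta\gamma)&=\mathsf h(V+\delta\gamma)-\mathsf h(V'/10+\delta\gamma)\\
&=\mathsf h(V+\delta\gamma)-\mathsf h(V+10\delta\gamma)+|S|\log10\ \le\ b\log10.
\end{aligned}
$$

The entropies are finite because $V$ is bounded. The last step holds because adding independent noise does not decrease entropy.

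Mutual information is lower semicontinuous under weak convergence, so letting $\delta\to0$ gives $I(g_0;V)\le b\log10$. With (13) and $b\ge1$, we conclude that $H(8\varepsilon)\le\frac43\,b\log20\le4b$. ∎

### Proof of Theorem 2

Let $b=N_K^{\rm warm}(\varepsilon)$. Let $T$ attain $\mathcal E_{3A}(8\varepsilon)$, and put $u=\max_{g\in T}|g|$, so that $\|u\|\le24A\varepsilon$. Let $m=\lceil24A\sqrt K\rceil$.

For $g\in T$, define $y_g(x)$ by rounding $g(x)$ to a nearest element of $\{i\,u(x)/m: i\in\mathbb Z,\ |i|\le m\}$. Then $\|y_g-g\|\le\varepsilon/(2\sqrt K)$. On the target $y_g$, guarantee (1) gives
$$\bigl(\mathbb E\|\hat y-g\|^2\bigr)^{1/2}\le\sqrt{5/4}\,\varepsilon+\varepsilon/2\le2\varepsilon.$$
So $\|\hat y-g\|<4\varepsilon$ with probability at least $3/4$, and in that case $\hat y$ identifies $g$.

Hence some fixed seed identifies at least $\frac34|T|$ members of $T$. With this seed the procedure is a decision tree of depth $b$, and each query has at most $2m+1$ possible answers. Thus $\frac34|T|\le(2m+1)^b$, which gives $\mathcal E_{3A}(8\varepsilon)\le C\,b\log(2K)$. Now apply Proposition B.6. ∎

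### Proof of Corollary 3

Let $c(x)$ be the class of $x$, and let $r(x)$ be its distance to the other classes. For an assignment $\theta$ of signs to the classes, put
$$y_\theta(x)=\theta_{c(x)},\qquad f_\theta(x)=\theta_{c(x)}\min(1,r(x)/\delta).$$
Within a class, $r$ is 1-Lipschitz. For $x,x'$ in different classes, both $r(x)$ and $r(x')$ are at most $d(x,x')$. So $f_\theta$ is $(2/\delta)$-Lipschitz. Also $\|y_\theta-f_\theta\|^2\le\eta_\delta$.

Draw one set $S$ from the agnostic procedure of Theorem 1 with budget $CH(\varepsilon)$. Its class labels reveal $y_\theta|_S$ for every $\theta$. Running the learner on $\delta y_\theta/2$ and rescaling gives
$$\mathbb E\|\hat y_\theta-y_\theta\|^2\le C(\eta_\delta+\varepsilon^2/\delta^2).$$

For uniform $\theta$, the codewords $\theta\mapsto\theta_c$ are orthonormal. At $x$, predict the class whose codeword is nearest to $\theta\mapsto\hat y_\theta(x)$. A mistake at $x$ forces $\mathbb E_\theta(\hat y_\theta(x)-y_\theta(x))^2\ge1/2$. Integrating over $x$ proves the claim. ∎

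### Proof of Theorem 4

Let $B$ be the unit ball of $L_2(P)$ and put $\mathcal K=\varepsilon^{-1}\mathcal L\cap B$. By Kantorovich duality, the support function of $\mathcal L$ is $W_1(g^+P,g^-P)$ when $g$ has mean zero, and is infinite otherwise. Both $\mathcal L$ and $B$ contain a neighborhood of the origin. So the support function of $\mathcal K$ is the infimal convolution of those of $\varepsilon^{-1}\mathcal L$ and $B$. That is, the unit ball of $\|\cdot\|_{\mathrm{OT},\varepsilon}$ is the polar body $\mathcal K^\circ$.

Write $\operatorname{cov}(U,U')$ for the least number of translates of $U'$ that cover $U$. The duality theorem of Artstein, Milman and Szarek (2004) gives universal $a,\beta\ge1$ such that every symmetric convex body $\mathcal K$ in a Euclidean space and every $t>0$ satisfy
$$\beta^{-1}\log\operatorname{cov}(B,at\,\mathcal K^\circ)\le\log\operatorname{cov}(\mathcal K,tB)\le\beta\log\operatorname{cov}\bigl(B,(t/a)\,\mathcal K^\circ\bigr).$$

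Set $t_0=1/(5a)$. The body $\mathcal K$ contains a $\frac12$-separated set of size $e^{H(\varepsilon/2)}$. Taking $t=1/5$ therefore gives $H(\varepsilon/2)\le\beta\,\mathcal T(\varepsilon)$. Taking $t=t_0/a$ and using Lemma B.1(ii) gives $\mathcal T(\varepsilon)\le\beta\lceil\log_2(1/t)\rceil H(t\varepsilon/2)$. ∎

### Proof of Theorem 5

**Upper bound.** A unit eigenvector $v$ of $L_\pi$ with eigenvalue below $1/2$ has $\langle v,Zv\rangle>1/2$. Hence $\dim V\le2b$. For every $f$,
$$\operatorname{dist}(f,V)^2\le2\langle f,L_\pi f\rangle\le2\operatorname{Lip}(f)^2\Lambda(b).$$

Theorem 1.1 of Dolbeault and Chkifa (2023), with their parameter $\kappa=0$, states the following. For a $k$-dimensional space $V$ and $m\ge k$ points drawn by their sampler, weighted least squares satisfies
$$\mathbb E\|\hat y-y\|^2\le\Bigl(1+\bigl(1-\sqrt{(k-1)/m}\bigr)^{-2}\Bigr)\operatorname{dist}(y,V)^2.$$
For $m=2k$ the factor is at most $13$. If $k=1$, our space $V$ consists of the constants, and a single draw from $P$ gives the factor $2$. Finally use $\operatorname{dist}(y,V)^2\le2\|y-f\|^2+2\operatorname{dist}(f,V)^2$.

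**Lower bound.** Let $L_{xx'}$ be the operator $L_\pi$ for a unit weight on the single pair $\{x,x'\}$. The dual of (2) is
$$\sup\bigl\{\operatorname{tr}G-bt:\ 0\preceq G\preceq tI,\ \operatorname{tr}(GL_{xx'})\le d(x,x')^2\text{ for all pairs}\bigr\}.$$
The dual is strictly feasible. The primal is feasible, with $Z$ the projection onto constants and $\pi$ large. So the two values agree.

Fix a dual feasible pair $(G,t)$ with value $v>0$. Let $f$ be a centered Gaussian function with covariance operator $G$. Then $\mathbb E(f(x)-f(x'))^2\le d(x,x')^2$. With $\lambda^2=2\log(24n^2)$, a union bound shows that $f/\lambda\in\mathcal L$ except with probability at most $1/24$.

Run any warm-start procedure on $f/\lambda$, and condition on its seed and transcript. The conditional law of $f$ is Gaussian with covariance $G^{1/2}(I-\Pi)G^{1/2}$, where $\Pi$ is an orthogonal projection of rank at most $b$. This covariance has trace at least $v$.

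Let $\zeta$ be a centered Gaussian vector with this covariance. It satisfies $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$. Anderson's inequality and the Paley–Zygmund inequality then give, conditionally,
$$\Pr\bigl(\|\lambda\hat y-f\|^2\ge v/2\bigr)\ge\Pr\bigl(\|\zeta\|^2\ge v/2\bigr)\ge1/12.$$

So with probability at least $1/24$, the target $f/\lambda$ lies in $\mathcal L$ and the squared error is at least $v/(2\lambda^2)$. The worst-case risk on $\mathcal L$ is therefore at least $v/(48\lambda^2)$. Take the supremum over $(G,t)$. ∎
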